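# Superpolynomial Lower Bounds for Black-Box Lossy Compression of Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm generalizes if its output can be rebuilt, exactly or up to a small distortion, from a few training examples. We study the converse. For exact reconstruction of binary labels, a number of examples polynomial in the VC dimension is now known to suffice. For lossy reconstruction of real labels, the known general bounds are exponential in the fat-shattering dimension $d$.

We show that no polynomial bound is possible in the lossy case when the decoder accesses the hypothesis class as a black box. At every fixed scale, there are problems on which any such decoder needs either $\exp(\Omega(d^{1/3}))$ examples or a number of bits linear in the sample size, merely to improve on the zero predictor. This holds even if the decoder may retrain on every relabeled subset of the stored examples, and block coding does not help. If the number of different subsets is at most the compression size, the bound becomes $2^{\Omega(d)}$, which is optimal. In the same model, lossless compression has polynomial size.

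## 1. Introduction

Consider a dataset $S=\{(x_1,y_1),\ldots,(x_n,y_n)\}$ labeled by a function in a class $\mathcal F\subseteq[-1,1]^{\mathcal X}$. A *lossy sample compression scheme* stores a few examples and a few bits, and rebuilds from them a predictor $\hat f$ with

$$\max_{i\le n}|\hat f(x_i)-y_i|\le\epsilon .$$

Littlestone and Warmuth (1986) showed that lossless compression of this kind implies generalization. Sefidgaran, Gohari, Richard and Şimşekli (2022) placed compression arguments within source coding. They compress algorithms rather than classes, they code many independent runs together, and they allow distortion, which keeps their bounds finite for continuous hypotheses. Their work raises the converse question: *if an algorithm generalizes from few samples, can it be lossily compressed to few examples?*

For lossless compression of binary classes, the answer is yes. Moran and Yehudayoff (2016) obtained size $2^{O(d)}$ in VC dimension $d$. Cai et al. (2026) recently reduced this to $O(d^2\log^2 d)$. Attias, Hanneke and Ramaswami (2024) transfer binary bounds to real-valued classes of finite pseudo-dimension.

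Generalization at a given accuracy, however, is governed by the fat-shattering dimension (Alon et al., 1997), which can be far smaller than the pseudo-dimension. Attias, Hanneke and Ramaswami ask whether a similar reduction exists for it. The known schemes (Hanneke, Kontorovich and Sadigurschi, 2019; Aiyer et al., 2026) train on several small subsets and aggregate the results. Their size involves the dual dimension, which can be exponential in $d$. Near-linear size is known for the weaker requirement of small average squared loss (Zhang, Yang and Wang, 2026). An exponential lower bound is known for *proper* binary schemes, whose output must belong to the class (Hanneke and Shaeiri, 2026).

In this paper, we separate lossy from lossless compression for *black-box* decoders. Such a decoder may output any function and has unlimited computation. It learns about the class only through the stored inputs and the test input. We prove three statements.

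- At every fixed scale, lossy black-box compression can require $\exp(\Omega(d^{1/3}))$ examples (Theorem 2).
- If the decoder retrains on at most as many subsets as the compression size, it can require $2^{\Omega(d)}$ examples (Theorem 3). The exponential dependence in the known schemes is therefore unavoidable for schemes of their form.
- Lossless black-box compression has size polynomial in the VC dimension or the pseudo-dimension (Proposition 4).

In particular, no black-box reduction can transfer polynomial bounds from the VC dimension to the fat-shattering dimension. We do not settle the question for decoders that are given a full description of the class.

## 2. Preliminaries

### 2.1 Notation and problem setup

We write $[K]=\{1,\ldots,K\}$, and $\mathcal F|_T$ for the set of restrictions to $T$ of functions in $\mathcal F$. Logarithms are natural unless marked otherwise.

Points $x_1,\ldots,x_\nu$ are *$\gamma$-shattered* by $\mathcal F$ if there are thresholds $t_i$ with the following property: for every $\xi\in\{\pm1\}^\nu$, some $f\in\mathcal F$ satisfies $\xi_i(f(x_i)-t_i)\ge\gamma$ for all $i$. The largest such $\nu$ is $\operatorname{fat}_\gamma(\mathcal F)$.

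An *algorithm* $\mathcal A$ for $\mathcal F$ maps each finite $T\subseteq\mathcal X$ and each $y\in\mathcal F|_T$ to a function $\mathcal A(T,y)\in\mathcal F$ that equals $y$ on $T$. A *problem* is a triple $(\mathcal F,\mathcal A,S)$, where $S$ is a finite dataset labeled by a member of $\mathcal F$.

### 2.2 Technical background

Besides Brouwer's fixed point theorem, we use four standard facts. See Shalev-Shwartz and Ben-David (2014) for the first three.

1. **Massart's lemma.** For nonempty $\Pi\subseteq\{0,1\}^\nu$ and independent uniform signs $\xi_i$,
$$\mathbb E\max_{a\in\Pi}\frac1\nu\sum_i\xi_ia_i\le\sqrt{2\log|\Pi|/\nu}.$$
2. **Sauer's lemma.** A set system of VC dimension $d$ has at most $(\nu+1)^d$ traces on $\nu$ points.
3. **Uniform convergence.** For such a system, $O(d/\epsilon^2)$ independent samples estimate the measures of all its sets within $\epsilon$, with probability at least $1/2$.
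4. **Gibbs variational principle.** We have $\log\sum_\pi e^{-a_\pi}=\max_q\{\operatorname{Ent}(q)-\mathbb E_q a_\pi\}$, where $\operatorname{Ent}$ is Shannon entropy. The maximum is attained at $q(\pi)\propto e^{-a_\pi}$.

## 3. Limits of Lossy Compression

### 3.1 Black-box compressibility of an algorithm

For a finite set $T\subseteq\mathcal X$ and a test input $x$, the *view* $\Lambda(T,x)$ consists of

- the set $\mathcal F|_{T\cup\{x\}}$, and
- the restriction of $\mathcal A(T',y)$ to $T\cup\{x\}$, for every $T'\subseteq T$ and every $y\in\mathcal F|_{T'}$.

The first item lets a decoder optimize any objective over the class on these inputs. The second lets it retrain on any subset with any realizable labels.

**Definition 1.** A *black-box code* of block length $m$, size $k$ and rate $R$ consists of an encoder and a decoder.

- The encoder sees $m$ problems in full. Its message consists of a subset of each dataset, with at most $km$ labeled examples in total, and $\lfloor Rm\rfloor$ further bits.
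- Let $T_i$ be the inputs stored from problem $i$. The decoder predicts the label of $x$ in that problem by an arbitrary fixed function of the message, $i$, $x$ and the view $\Lambda_i(T_i,x)$.

The *distortion* is the largest absolute prediction error on the $m$ datasets.

The case $m=1$ includes the schemes that store several subsets, train on each, and take a majority or a median.

### 3.2 Lower bounds for lossy compression

The zero predictor has distortion at most $1$. Our main result shows that any improvement on it can be very expensive.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $d$. There are $\alpha>0$ and, for infinitely many $n$, a distribution on problems with $|S|=n$ and $\operatorname{fat}_\gamma(\mathcal F)\le d$, with this property. For every $m\ge1$, every black-box code with*

$$k\le\exp(c\,d^{1/3}),\qquad R\le\alpha n$$

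*has distortion less than $1$ on $m$ independent problems with probability at most $2^{-\alpha nm}$.*

The code may be tailored to the distribution on problems. It may also use shared randomness, since we can condition on it. The scale $\gamma$ can be any positive constant, however small compared with the distortion.

For ensembles, the bound is fully exponential.

**Theorem 3.** *Let $m=1$. Suppose that the message determines at most $k$ subsets $T'\subseteq T$, and that the second item of the view is available only for these subsets, still with all labelings. Then Theorem 2 holds for $k\le 2^{cd}$.*

For fixed $\epsilon$, the scheme of Hanneke, Kontorovich and Sadigurschi (2019) has this form. It achieves distortion $\epsilon$ with size $2^{O(d)}$, where $d$ is the dimension at a small constant multiple of $\epsilon$. Thus Theorem 3 is optimal up to the constant in the exponent.

### 3.3 An upper bound for lossless compression

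The *error set* of $f\in\mathcal F$ is $\{(x,y)\in S:f(x)\ne y\}$. The error sets have VC dimension $O(d)$ if $\mathcal F$ is binary of VC dimension $d$, or real-valued of pseudo-dimension $d$.

**Proposition 4.** *For every $d\ge1$, there is a black-box code of block length one, size $O(d^5\log^4(2d))$ and rate $O(d^5\log^5(2d))$ that has zero distortion whenever the error sets have VC dimension at most $d$.*

The existence of polynomial schemes is due to Cai et al. (2026), whose exponent is better. We include a proof because the separation requires a code that satisfies Definition 1.

## 4. Proof Outline

We build a finite directed graph in which any $K$ vertices have a common child and there are no short cycles. On its vertices we define a class $\mathcal G$ that contains the constant function $1$. Every function in $\mathcal G$ can be modified so that it keeps its values on a given $K$-set and vanishes on the common children of that set. We then multiply the class by random signs. Whatever the encoder stores, retraining reveals nothing about the signs at a common child.

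The difficulty is to keep the dimension of $\mathcal G$ small. The decoder may request the values of a modified function, so the class must be closed under repeated modifications. Each modification creates a new hole, and many independent holes would shatter a large set. Two ideas prevent this.

**Logarithmic profiles.** The function recovers from a hole logarithmically in the directed distance. Multiplying distances by a constant then changes values by much less than $\gamma$. An old hole has to be remembered only while a vertex near it is being kept. If each new hole is placed near that vertex, the triangle inequality puts it inside a constant dilation of the old hole. At scale $\gamma$, the two are then indistinguishable.

**Random anchors.** A new hole cannot be placed near every kept vertex, because intersections of $K$ balls have large dimension. We place it near a few randomly chosen old holes, and choose again when all of these have been forgotten. Each new choice halves, in expectation, the number of older competitors. Logarithmically many holes therefore account for all those that survive. Finally we average over the randomness, which does not increase Rademacher complexity.

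Graphs with common children and no short cycles appear in Anbalagan et al. (2015); we need a version whose balls have small VC dimension. Logarithmic cutoffs are a familiar device, which we also recall from constructions concerning the duality of metric entropy. The halving argument is the usual analysis of a random pivot. The proof of Proposition 4 counts patterns of nearly correct hypotheses, in the spirit of the shatterable sets of Hanneke (2012).

## 5. Conclusion

In the black-box model, a small VC dimension implies lossless compression of polynomial size, while a small fat-shattering dimension does not imply lossy compression of polynomial size. Three questions remain.

1. Does a superpolynomial bound hold when the decoder knows the class? Our hard instances rely on its not knowing the signs.
2. Can $d^{1/3}$ in Theorem 2 be replaced by $d$?
3. What happens for convex hulls of VC classes, whose dimension is controlled at all scales at once?

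# Appendices

Appendix A constructs the graph, Appendix B defines the class, and Appendix C bounds its dimension. Appendix D proves Theorems 2 and 3, and Appendix E proves Proposition 4.

In Appendices A–D we fix $\gamma\in(0,1)$ and an integer $K\ge2$, and set

$$L=\lceil6/\gamma\rceil,\qquad \rho_l=3^{L-l}\quad(1\le l\le L),\qquad r=\rho_1,$$

$$h=Kr,\qquad J=\left\lceil\log_2\big(L(K+1)^r\big)\right\rceil .$$

## A. The Graph

Consider the words over $[K]$ of length at most $h$, and a palette with as many colors as there are words. Let $V$ be the finite set of colorings of the words in which the color of the empty word occurs nowhere else. We call the members of $V$ *vertices*.

Let $\delta(u,v)$ be the least $t\in\{0,\ldots,h\}$ for which some word $p$ of length $t$ satisfies

$$u(q)=v(pq)\qquad\text{for all words }q\text{ with }|q|\le h-t. \tag{1}$$

Set $\delta(u,v)=\infty$ if there is no such $t$. Thus $\delta(u,v)=0$ exactly when $u=v$. We call $v$ a *child* of $u$ if $\delta(u,v)=1$.

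**Lemma 5.**

(a) *If $\delta(u,v)+\delta(v,w)\le h$, then $\delta(u,w)\le\delta(u,v)+\delta(v,w)$.*

(b) *Every set of at most $K$ vertices has a common child.*

(c) *Every nonempty set $B$ of at most $K$ vertices has a* sink*: an element $b$ with $\delta(b,b')>r$ for all other $b'\in B$. In particular, distinct vertices are never within distance $r$ of each other in both directions.*

(d) *For fixed $\rho\le r$, the balls $\{z:\delta(u,z)\le\rho\}$, $u\in V$, have at most $\nu K^{r+1}$ traces on any set $Y$ of $\nu\ge1$ vertices.*

**Proof.** (a) Concatenate the two words in (1).

(b) We may assume the set is nonempty, and list it as $b_1,\ldots,b_K$, with repetitions if necessary. Put $v(iq)=b_i(q)$ for $|q|\le h-1$, and give the empty word an unused color. Then $v\in V$ and $\delta(b_i,v)\le1$. Moreover $v\ne b_i$, since they color the empty word differently.

(c) Otherwise $B$ contains a cycle of at most $K$ steps, each of length between $1$ and $r$. Concatenating the words gives a vertex $b$ and a nonempty word $p$, with $|p|\le h$, such that $b(\varnothing)=b(p)$. This contradicts the definition of $V$.

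(d) Suppose the trace is nonempty. Choose $y\in Y$ minimizing $t=\delta(u,y)$, and a word $p$ as in (1). The pair $(y,p)$ determines $u$ on all words of length at most $h-t$. It therefore determines whether (1) holds for any given vertex and any word of length at least $t$. Shorter words do not work for any member of $Y$. So $(y,p)$ determines the trace, and the number of traces is at most $1+\nu(1+K+\cdots+K^\rho)\le\nu K^{r+1}$. ∎

## B. The Class

A *history* is a finite sequence of steps $t=1,\ldots,N$. Step $t$ specifies a set $B_t$ of at most $K$ vertices, which we call *kept*. There are two kinds of step.

- In a *plain* step, $B_t$ is nonempty, and we fix one of its sinks.
- A *flip* step also specifies a common child $j_t$ of $B_t$.

Each history drives a random process. At step $t$, the process chooses a nonempty set $Q_t\subseteq V$ by the rule given below. For $\rho\le r$, put

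$$\mathcal N_t(\rho)=\{z\notin B_t:\ \delta(q,z)\le\rho\ \text{ for all }q\in Q_t\}.$$

**Live steps.** For $u\le t$, step $u$ is *$l$-alive at time $t$* if $\{u+1,\ldots,t\}$ can be split into at most $\rho_l$ intervals such that, for each interval, some vertex of $\mathcal N_u(\rho_l)$ is kept throughout that interval.

Every step is alive at its own time. A step that is $l$-alive at time $t$ is $l'$-alive at time $t'$ whenever $l'\le l$ and $u\le t'\le t$.

**Anchors.** Each level $l\in\{2,\ldots,L\}$ maintains a set of earlier steps, called its *anchors*, which is initially empty. At step $t$, let $U_t^l$ be the set of steps $u<t$ that are $l$-alive at time $t$.

If $U_t^l$ is nonempty and contains no anchor, level $l$ *restarts* at time $t$. For each of its last $J$ restart times $\tau$, including $t$, it draws a fresh uniform element of

$$\{u\in U_t^l:u<\tau\},$$

provided this set is nonempty. These draws replace the old anchors. After this update, $U_t^l$ contains an anchor whenever it is nonempty.

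**The choice of $Q_t$.** In a flip step, $Q_t=\{j_t\}$. In a plain step, $Q_t$ consists of the sink of $B_t$ together with one vertex of $B_t\cap\mathcal N_u(\rho_l)$ for each level $l$ and each anchor $u\in U_t^l$ of that level. Such a vertex exists because $u$ is alive, and we take the first one in a fixed order. In both cases $|Q_t|\le LJ$.

By Lemma 5(c), the condition $z\notin B_t$ in the definition of $\mathcal N_t(\rho)$ removes nothing in a flip step, and removes at most the sink in a plain step.

**Values.** Let $\lambda_t(z)$ be the largest $l$ such that $z\in\mathcal N_u(\rho_l)$ for some step $u\le t$ that is $l$-alive at time $t$. Set $\lambda_t(z)=0$ if there is none. Starting from $g_0\equiv1$, define

$$g_t(z)=\begin{cases}
g_{t-1}(z)&\text{if }z\in B_t,\\
-g_{t-1}(z)&\text{if step }t\text{ is a flip and }z=j_t,\\
1-\lambda_t(z)/L&\text{otherwise.}
\end{cases}$$

Let $\mathcal G\subseteq[-1,1]^V$ consist of the zero function and the functions $\mathbb E g_N$, over all histories.

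**Lemma 6.** *The class $\mathcal G$ contains the constant function $1$. Let $g\in\mathcal G$ and $|B|\le K$.*

(a) *Some $g'\in\mathcal G$ agrees with $g$ on $B$ and vanishes on every common child of $B$.*

(b) *For every common child $j$ of $B$, some $g'\in\mathcal G$ agrees with $g$ on $B$, satisfies $g'(j)=-g(j)$, and vanishes on every child of $j$.*

**Proof.** The empty history gives the constant $1$. The zero function handles the case $g=0$, and also part (a) when $B$ is empty.

Otherwise, append a step to a history for $g$. This does not change the law of the earlier steps. For (a), append a plain step $t$ that keeps $B$. Every common child of $B$ lies in $\mathcal N_t(\rho_L)$, so its new value is $0$. For (b), append the flip step $(B,j)$. Every child of $j$ then lies in $\mathcal N_t(\rho_L)$ and receives the value $0$. ∎

## C. The Dimension of the Class

Fix a history of length $N\ge1$.

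**Lemma 7.** *In every realization, all but at most one vertex $z$ satisfy*

$$\big|g_N(z)-(1-\lambda_N(z)/L)\big|\le1/L .$$

**Proof.** If $z$ is kept at every step, then $g_N(z)=1$ and $\lambda_N(z)=0$. Otherwise, let $s$ be the last step at which $z$ is not kept.

Suppose first that step $s$ does not flip $z$. Then $g_N(z)=1-\lambda_s(z)/L$, so it suffices to show

$$\lambda_s(z)-1\le\lambda_N(z)\le\lambda_s(z).$$

For the upper bound, let $z\in\mathcal N_u(\rho_l)$ with $u$ being $l$-alive at time $N$. Since $z\notin B_u$, we have $u\le s$. Thus $u$ is $l$-alive at time $s$, and $\lambda_s(z)\ge l$.

For the lower bound, let $u$ witness $\lambda_s(z)=l\ge2$. The vertex $z$ is kept throughout $\{s+1,\ldots,N\}$, so one more interval suffices. Since $\rho_l+1\le\rho_{l-1}$, step $u$ is $(l-1)$-alive at time $N$.

It remains to consider the vertices that are flipped at the last step at which they are not kept. Let $z_0$ be the one for which this step, $s_0$, is earliest. It is our exception. Any other such vertex $z$ is flipped while $z_0$ is kept, so $z$ is a child of $z_0$.

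Both $z_0$ and $z$ belong to $\mathcal N_{s_0}(1)$. Since $z_0$ is kept after step $s_0$, that step remains $L$-alive until time $N$. Hence $\lambda_t(z)=L$ for all $t\ge s_0$. The value of $z$ becomes $0$ at step $s_0$, and every later step keeps it, negates it or resets it to $0$. So $g_N(z)=0=1-\lambda_N(z)/L$. ∎

**Lemma 8.** *At any time, at most $(K+1)^r$ steps are $l$-alive.*

**Proof.** Let $n_a$ be the maximum, over $t$, of the number of steps $u\le t$ for which the defining condition holds with at most $a$ intervals. Then $n_0=1$.

Suppose $u<t$ is such a step, and let $b\in B_t$ be the vertex used for the last interval. Let $s$ be the last time before $t$ at which $b$ is not kept. Since $b\notin B_u$, we have $s\ge u$. Also, $s$ precedes the last interval. So at time $s$ the condition holds for $u$ with at most $a-1$ intervals.

The time $s$ depends only on $b$ and $t$. Therefore $n_a\le1+Kn_{a-1}$, which gives $n_a\le(K+1)^a$. ∎

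For $l\ge2$, we say that an earlier step $u$ *absorbs* step $t$ at level $l$ if $u\in U_t^l$ and

$$\mathcal N_t(\rho_l)\subseteq\mathcal N_u(\rho_{l-1}).$$

**Lemma 9.** *Let $l\ge2$.*

(a) *Every level-$l$ anchor in $U_t^l$ absorbs step $t$. If step $t$ is a flip, every member of $U_t^l$ absorbs it.*

(b) *If $u$ absorbs $t$ and $t$ is $l$-alive at time $N$, then $u$ is $(l-1)$-alive at time $N$.*

**Proof.** (a) In either case there is $b\in B_t\cap\mathcal N_u(\rho_l)$ such that $b\in Q_t$ or $j_t$ is a child of $b$. Every $z\in\mathcal N_t(\rho_l)$ therefore satisfies $\delta(b,z)\le\rho_l+1$. By Lemma 5(a),

$$\delta(q,z)\le2\rho_l+1\le\rho_{l-1}\qquad\text{for all }q\in Q_u .$$

We must also check that $z\notin B_u$. Otherwise step $u$ is plain and $z$ is its sink. Then $z\in Q_u$, so $\delta(z,b)\le r$. But also $\delta(b,z)\le r$, and $b\ne z$ because $b\notin B_u$. This contradicts Lemma 5(c).

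(b) Join the intervals that cover $\{u+1,\ldots,t\}$ with those that cover $\{t+1,\ldots,N\}$. There are at most $2\rho_l\le\rho_{l-1}$ of them, and all their vertices lie in $\mathcal N_u(\rho_{l-1})$. ∎

Write $E_l=\{z:\lambda_N(z)\ge l\}$. This is the union of the sets $\mathcal N_u(\rho_l)$ over the steps $u$ that are $l$-alive at time $N$.

**Lemma 10.** *Fix $l\ge2$. With probability at least $1-1/L$, there is a union $C_l$ of at most $J+2$ sets of the form $\mathcal N_u(\rho_{l-1})$ such that*

$$E_l\subseteq C_l\subseteq E_{l-1}.$$

**Proof.** Since the history is fixed, $Q_u$ determines all the times at which step $u$ is $l$-alive. Hence the first step $u^*$ that is $l$-alive at time $N$ is a stopping time. It exists because step $N$ qualifies.

Let $\tau_1<\tau_2<\cdots$ be the restart times of level $l$ in $\{u^*+1,\ldots,N\}$. Put

$$X_i=\big|\{u\in U_{\tau_i}^l:u<\tau_1\}\big|,$$

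and put $X_i=0$ if $\tau_i$ does not exist. By Lemma 8, $X_1\le(K+1)^r$.

For $i\le J$, the restart at time $\tau_i$ draws an anchor uniformly from these $X_i$ steps. Their lifetimes are determined before the draw. The next restart can occur only after the drawn anchor has died. So $X_{i+1}$ is at most the number of these steps that strictly outlive it, and this number has conditional mean at most $X_i/2$. Consequently,

$$\mathbb E X_{J+1}\le2^{-J}(K+1)^r\le1/L .$$

If $\tau_{J+1}$ exists, then $u^*$ is counted in $X_{J+1}$. Therefore, with probability at least $1-1/L$, there are at most $J$ restarts after $u^*$.

On this event, $\{u^*+1,\ldots,N\}$ splits into at most $J+1$ periods, on each of which the set of anchors is constant. At each of these times $t$, the set $U_t^l$ contains $u^*$, so it contains an anchor. An anchor that is alive at the last time of a period is alive throughout that period. By Lemma 9(a), it absorbs every step of the period.

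Select one such anchor for each period containing a step that is $l$-alive at time $N$, and also select $u^*$. Let $C_l$ be the union of $\mathcal N_u(\rho_{l-1})$ over the selected steps. Absorption gives $E_l\subseteq C_l$. By Lemma 9(b), every selected anchor is $(l-1)$-alive at time $N$, and so is $u^*$. Hence $C_l\subseteq E_{l-1}$. ∎

**Lemma 11.** *We have $\operatorname{fat}_\gamma(\mathcal G)=O_\gamma(\log^3K)$.*

**Proof.** Set $C_l=\varnothing$ when the event in Lemma 10 fails. Let $F$ be the number of failed levels, so that $\mathbb EF\le1$. The inclusions in that lemma give

$$\Big|\lambda_N-\sum_{l=2}^L\mathbf 1_{C_l}\Big|\le1+F .$$

Combine this with Lemma 7 and take expectations. Every nonzero $g\in\mathcal G$ can then be written as

$$g(z)=1-\frac1L\sum_{l=2}^L\mathbb P(z\in C_l)+e(z)+w(z), \tag{2}$$

where $\|e\|_\infty\le3/L$ and $\sum_z|w(z)|\le2$. The term $w$ accounts for the exceptional vertex.

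Each set $\mathcal N_u(\rho_{l-1})$ is an intersection of at most $LJ$ balls with at most one vertex removed. By Lemma 5(d), for fixed $l$ the number of possible traces of $C_l$ on $\nu$ vertices, over all histories, is at most

$$\Pi_\nu=1+\left[(\nu+1)(\nu K^{r+1})^{LJ}\right]^{J+2}.$$

Since $J=O_\gamma(\log K)$, we have $\log\Pi_\nu=O_\gamma(\log^2K\cdot\log(\nu K))$.

Suppose that $z_1,\ldots,z_\nu$ are $\gamma$-shattered by $\mathcal G\setminus\{0\}$. Average the shattering inequalities over uniform signs, so that the thresholds cancel. By (2) and Massart's lemma,

$$\gamma\le\mathbb E_\xi\sup_{g\ne0}\frac1\nu\sum_i\xi_ig(z_i)\le\sqrt{\frac{2\log\Pi_\nu}{\nu}}+\frac3L+\frac2\nu .$$

As $3/L\le\gamma/2$, this forces $\nu=O_\gamma(\log^3K)$. Adding the zero function increases the dimension by at most one. ∎

## D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 2

It suffices to treat $k=\lfloor\exp(cd^{1/3})\rfloor$. Let $K=2k$. By Lemma 11, if $c$ is small enough then $\operatorname{fat}_\gamma(\mathcal G)\le d$ for all large $d$.

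**The problem.** Let $\mathcal X=V\times[M]$, with $M$ large, and let $n=M|V|$. Draw $\sigma\in\{\pm1\}^{\mathcal X}$ uniformly, and define

$$\mathcal F_\sigma=\{(v,i)\mapsto\sigma(v,i)g(v):g\in\mathcal G\},\qquad S=\{(x,\sigma(x)):x\in\mathcal X\}.$$

The dataset is realizable because $1\in\mathcal G$. Two inputs with the same vertex cannot be shattered, since two thresholds on one real number produce at most three patterns. Changing signs does not affect shattering. Hence $\operatorname{fat}_\gamma(\mathcal F_\sigma)\le d$.

For each $B\subseteq V$ and $a\in\mathcal G|_B$, fix an extension $g_{B,a}\in\mathcal G$, independently of $\sigma$. When $|B|\le K$, use Lemma 6(a) to choose one that vanishes on all common children of $B$.

Given $(T',y)$, let $B$ be the set of vertices occurring in $T'$. The products $\sigma(x)y(x)$ define a pattern $a\in\mathcal G|_B$. The algorithm returns the function $(v,i)\mapsto\sigma(v,i)g_{B,a}(v)$.

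**What the decoder sees.** Suppose $|T|\le K$. Let $j$ be a common child of the vertices occurring in $T$, and let $x=(j,i)$.

For every $T'\subseteq T$ and every $y$, we have $\mathcal A(T',y)(x)=0$. The values of $\mathcal A(T',y)$ on $T$ depend on $\sigma$ only through $\sigma|_T$. By Lemma 6(b), the set $\mathcal F_\sigma|_{T\cup\{x\}}$ is invariant under negating the coordinate $x$, so it too depends only on $\sigma|_T$. The view $\Lambda(T,x)$ is therefore determined by the stored labeled examples.

**Counting.** Fix a message for $m$ problems. At least $m/2$ of the problems have at most $2k=K$ stored examples. In each of these, the message determines the predictions at the $M$ inputs $(j,1),\ldots,(j,M)$.

Distortion less than $1$ requires all these predictions to have the correct sign. The probability that this message is sent and succeeds is thus at most $2^{-Mm/2}$.

For $n\ge k$, there are at most $(2en/k)^{km}2^{Rm}$ messages. Put $\alpha=1/(8|V|)$, so that $R\le M/8$. Take $M$ large enough that $k\log_2(2en/k)\le M/8$. A union bound gives a success probability of at most

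$$2^{Mm/8+Mm/8-Mm/2}=2^{-Mm/4}\le2^{-\alpha nm}.\qquad∎$$

### D.2 Proof of Theorem 3

Let $K=2k$. Let $\mathcal G'$ consist of the zero function and the functions generated by histories with flip steps only. Lemma 6(b) holds for $\mathcal G'$.

Fix such a history and a level $l\ge2$. By Lemma 9(a), the first step $u^*$ that is $l$-alive at time $N$ absorbs every later step. The inclusions of Lemma 10 therefore always hold with the single ball $C_l=\mathcal N_{u^*}(\rho_{l-1})$. In the proof of Lemma 11 we may now take $\Pi_\nu=1+\nu K^{r+1}$, which gives

$$\operatorname{fat}_\gamma(\mathcal G')=O_\gamma(\log K).$$

This is at most $d$ for $k=\lfloor2^{cd}\rfloor$, if $c$ is small and $d$ is large.

Define the problem as in D.1, using $\mathcal G'$. For each $B$ with $|B|\le K$, fix a common child $j(B)$. By Lemma 6(b), choose each extension $g_{B,a}$ to vanish on all children of $j(B)$.

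A message determines $T$ and at most $k$ subsets of it, with vertex sets $B^1,\ldots,B^s$. The vertices of $T$ and the vertices $j(B^1),\ldots,j(B^s)$ number at most $K$, so they have a common child $j$. At every input $(j,i)$, all permitted retrainings predict $0$, and the restricted class is symmetric in that coordinate. The view is again determined by the message, and the counting in D.1 applies. ∎

## E. Proof of Proposition 4

**Parameters.** Set

$$K_0=\lceil e^{288}\rceil,\qquad H=\lceil Cd\log(2d)\rceil,\qquad\beta=400K_0H^2,\qquad\eta=\frac1{K_0\beta}.$$

A *block* is a list of $\lceil\log(2K_0^2)/\eta\rceil$ examples of $S$. A *record* is a concatenation of at most $H+1$ blocks, so it has length $O(H^3)$. Choose the absolute constant $C$ so large that $H\ge2$ and, by Sauer's lemma, the error sets have at most $e^H$ patterns on any record.

A *validation list* has length $O(d\beta^2)$. This length is chosen so that an independent sample estimates the measures of all error sets within $1/(4\beta)$, with probability at least $1/2$.

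**The decoder.** The message describes a record $B$ and a validation list $v$. Let $T$ be the set of their inputs. The bits specify the order and repetitions, which gives the stated size and rate.

For each error pattern $\pi$ on $B$, the decoder selects $y_\pi\in\mathcal F|_T$ with that pattern and with the smallest error rate $\hat e_\pi$ on $v$. Ties are broken by a fixed rule. It gives $\mathcal A(T,y_\pi)$ the weight $\hat q(\pi)\propto e^{-\beta\hat e_\pi}$. At a test input it returns the value that has more than half of the weight, or $0$ if there is none. This uses only the view.

Suppose, for a contradiction, that every pair $(B,v)$ produces an error at some example $z(B,v)\in S$.

**A potential.** We define a distribution $D_B$ on $S$ for every record. For records of $H+1$ blocks, choose it arbitrarily. For shorter records, proceed backwards and use Brouwer's theorem to choose

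$$D_B=\frac1H\operatorname{Law}\big(z(B,v)\big)+\Big(1-\frac1H\Big)\mathbb E_bD_{Bb}. \tag{3}$$

Here the entries of $v$ and of the block $b$ are drawn independently from $D_B$, and $Bb$ denotes concatenation. In particular,

$$\mathbb E_bD_{Bb}\le(1+2/H)\,D_B. \tag{4}$$

Let $e_\pi$ be the least $D_B$-measure of an error set with pattern $\pi$ on $B$, and put

$$\Phi(B)=\log\sum_\pi e^{-\beta e_\pi}.$$

Since the empty set is an error set, $0\le\Phi(B)\le H$. We show that $\mathbb E_b\Phi(Bb)\ge\Phi(B)+1$ whenever $B$ has at most $H$ blocks. Applying this $H+1$ times gives the contradiction.

**Many patterns are rich.** Write $D=D_B$ and $q(\pi)\propto e^{-\beta e_\pi}$. Then

$$\beta\,\mathbb E_qe_\pi=\operatorname{Ent}(q)-\Phi(B)\le H .$$

Let $\mathcal V_\pi$ be the family of error sets with pattern $\pi$ and measure at most $e_\pi+1/\beta$. Let $W_\pi$ be their union.

When the validation list is accurate, the error set of $\mathcal A(T,y_\pi)$ belongs to $\mathcal V_\pi$, and $\hat q\le2q$. The failure point then lies in

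$$G=\{z:\ q(\pi:z\in W_\pi)\ge1/4\}.$$

By (3), $D(G)\ge1/(2H)$. Also $\mathbb E_qD(W_\pi\mid G)\ge1/4$, so $D(W_\pi\mid G)\ge1/8$ with $q$-probability at least $1/8$. By Markov's inequality, $e_\pi>16H/\beta$ with probability at most $1/16$. Hence, with $q$-probability at least $1/16$, the pattern $\pi$ is *rich*:

$$D(W_\pi)\ge\frac1{16H},\qquad D(A)\le\frac{17H}\beta\quad\text{for all }A\in\mathcal V_\pi .$$

**Each rich pattern yields entropy.** For rich $\pi$, we construct a random $A\in\mathcal V_\pi$, whose law may depend on $b$, with two properties.

- With probability at least $1/2$ over $b$, the pattern of $A$ on $b$ is uniform on $K_0$ values.
- We have $\mathbb E\,D_{Bb}(A)\le(1+2/H)(e_\pi+3/\beta)$.

Take a maximal subfamily of $\mathcal V_\pi$ whose pairwise symmetric differences have measure greater than $\eta$.

Suppose it has at least $K_0$ members. Let $A$ be uniform on $K_0$ of them, independently of $b$. With probability at least $1/2$, the block meets all their symmetric differences. The second property follows from (4).

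Otherwise, every set in $\mathcal V_\pi$ is within $\eta$ of one of fewer than $K_0$ centers. For some center $A_0$, the sets $A_1,A_2,\ldots$ within $\eta$ of it cover, outside $A_0$, a measure of at least

$$\frac1{K_0}\Big(\frac1{16H}-\frac{17K_0H}\beta\Big)\ge\frac2\beta=2K_0\eta .$$

The disjoint sets $P_i=A_i\setminus(A_0\cup\cdots\cup A_{i-1})$ each have measure at most $\eta$. Split an initial segment of them into $K_0$ consecutive groups, each of measure between $\eta$ and $2\eta$.

With probability at least $1/2$, the block meets every group. In that case, choose from each group an index $i$ such that $b$ meets $P_i$, and let $A$ be uniform on the corresponding sets $A_i$. Their patterns on $b$ are distinct, because a point of $P_i$ belongs to $A_i$ and to no earlier set. In the remaining case, put $A=A_0$.

The set $A$ always lies in the union of $A_0$ and the groups. This union does not depend on $b$ and has measure at most $e_\pi+3/\beta$. So (4) gives the second property.

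**The increase.** For a pattern that is not rich, let $A$ be an error set attaining $e_\pi$. Draw $\pi$ from $q$, and then draw $A$. The variational principle and the chain rule for entropy give

$$\begin{aligned}
\mathbb E_b\Phi(Bb)&\ge\operatorname{Ent}(q)+\frac{\log K_0}{32}-\beta\Big(1+\frac2H\Big)\Big(\mathbb E_qe_\pi+\frac3\beta\Big)\\
&\ge\Phi(B)+9-2-6\\
&=\Phi(B)+1 .
\end{aligned}$$

This is the required contradiction, so some message has zero distortion. ∎
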